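\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks[1]
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem*{Pone}{Problem (P1)}
\newtheorem*{Ptwo}{Problem (P2)}
\newcommand{\sM}{\mathsf M}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cD}{\mathcal D}
\newcommand{\cV}{\mathcal V}
\newcommand{\tW}{\widetilde W}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}
\title{The Price of Privacy in Linear Quadratic Graphon Field Control:\\ A Sharp $\log^2N/N$ Law for Locally Private Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}
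\maketitle
\vspace*{-12mm}
\begin{center}
\begin{minipage}{5.8in}
{\bf Abstract.}
We study the social cost of privacy for $N$ scalar linear quadratic agents on a weighted graph, driven by correlated Brownian motions over a finite horizon. There is no trusted coordinator and the common noise is not observed. Each agent sees its own state, its own links and a public board. Its messages to the board must be $\rho$-zero-concentrated differentially private, relative to opting out, for its whole trajectory and its list of links. For $\rho\le1$ we construct one protocol that loses at most $C\log^2N/(\rho N)$ per agent against the centralized optimum, for every graph and every correlation matrix. Suppose next that the graphs converge to a graphon at rate $o(\log N/\sqrt N)$ in operator norm, and that the correlations come from a Lipschitz kernel with positive idiosyncratic variance. For fixed $\rho$ we prove that the least possible loss is $(c+o(1))\log^2N/(\rho N)$, and we identify $c$ in terms of the graphon, the kernel and a scalar Riccati equation. The constant is positive exactly when the common noise enters the network part of the optimal feedback. The lower bound covers nonlinear interactive protocols, including those that signal through the dynamics.
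\end{minipage}
\end{center}

\section{Introduction}
\qquad In mean field social control, a large population minimizes the sum of its individual costs. If the noises are independent, the aggregate state is asymptotically deterministic, and the agents approach the social optimum without communicating \cite{HCM}. Graphons extend large population control to heterogeneous networks \cite{GC}, and Dunyak and Caines \cite{DC} studied graphon systems with correlated noises. In such systems the aggregate stays random, so in general the agents must learn about one another while they act.

Xu, Gou and Huang \cite{XGH} studied the linear quadratic (LQ) social optimum in this setting for agents who wish to keep their relationships private. They found the centralized optimal control. They also gave asymptotically optimal strategies that use only the limits of the adjacency and correlation matrices. In their scheme an authority learns both matrices and announces the limits, and every agent observes the principal components of the noise exactly. The remaining noise must vanish in the limit, and privacy is not quantified. This leaves two questions. Can the population reach the social optimum when nobody is trusted with the data? How much social cost does a given level of privacy force?

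Differential privacy makes these questions precise. It has been applied to filtering by Le Ny and Pappas \cite{LP}, to multi-agent control in \cite{WHMD,DL,YJLH}, and recently to LQ games \cite{CH}. These works bound the cost of particular mechanisms or optimize within an architecture. For instance, \cite{WHMD} obtains a cost of order $1/N$ with a constant that grows polynomially in the number of time steps. A separate literature treats the private release of running sums, where the square root of the summation matrix gives an accurate mechanism \cite{FHU,HUU}. See \cite{HL} for recent lower bounds and \cite{GRST} for user-level privacy. There a trusted curator holds the data and no system is controlled.

To our knowledge, the least control cost over all private mechanisms has not been determined for a large population in continuous time. One difficulty is that a finite privacy budget must pay for tracking a Brownian aggregate on all time scales. Another is that the information pattern is nonclassical \cite{W}. Agents can signal to each other through the dynamics, which destroys the conditional independence behind the usual lower bounds for local privacy \cite{DR,BCO}.

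The paper has three contributions. Firstly, Theorem \ref{thm:A} gives one private protocol with loss at most $C\log^2N/(\rho N)$ for all graphs with weights in $[-1,1]$ and all correlation matrices. It needs no limit object, and each agent knows only its own links. Secondly, under Assumptions \ref{as:1} and \ref{as:2} and with positive idiosyncratic variance, Theorem \ref{thm:B} finds the exact coefficient of $\log^2N/(\rho N)$ in the least loss. It is approached by protocols that, like the strategies in \cite{XGH}, use only the two limit kernels. Finally, the lower bound rests on a new representation of the physical coupling as one more public message from each agent. This restores conditional independence exactly, and shows that signalling cannot improve the leading term.

Several tools are borrowed. These are the square root factorization \cite{FHU,HUU}, the privacy filter of \cite{FZ}, distributed Chebyshev recursions \cite{SVF}, and the centering of data at a preliminary private estimate \cite{BDKU}. The last step of the lower bound is a correlation argument of van Trees and score attack type \cite{GL,CWZ}.

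Section 2 collects preliminaries and Section 3 formulates the problems. Section 4 treats arbitrary graphs, and Section 5 determines the exact price of privacy. Section 6 evaluates it in special cases, and Section 7 concludes.

\medskip\noindent
\emph{Notation}: $\|\cdot\|$ is the norm of $L^2[0,1]$, and $|\cdot|$ is the norm of a Euclidean or auxiliary Hilbert space. The operator and Hilbert--Schmidt norms are $\|\cdot\|_{op}$ and $\|\cdot\|_{HS}$. We write $D$ for relative entropy, $D_\alpha$ for R\'enyi divergence, and $\ell=\log N$. Constants $C$ depend only on the scalar parameters of the model and, in Section 5, on the correlation kernel. The symbols $O$ and $o$ refer to $N\to\infty$ with all other parameters fixed.

\section{Preliminaries}
\subsection{Graphs and graphon operators}
\qquad Let $P_1,\dots,P_N$ be the uniform partition of $[0,1]$. We identify $x\in\mathbb R^N$ with $\sum_ix^i\mathbf 1_{P_i}$, so that $\|x\|^2=\frac1N\sum_i|x^i|^2$. Let $\Upsilon_N$ be the orthogonal projection onto these step functions. A kernel $L$ is identified with the operator $(Lf)(\alpha)=\int_0^1L(\alpha,\beta)f(\beta)d\beta$. A graphon is a symmetric measurable kernel with values in $[-1,1]$.

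A symmetric matrix $M_N=[m_{ij}]$ with $|m_{ij}|\le1$ defines a step graphon $M^{[N]}$, which acts on step functions as the matrix $\sM=M_N/N$. We have $\|\sM\|_{op}\le\|\sM\|_{HS}\le1$ and $|(\sM x)^i|\le\|x\|$, also when the $x^j$ are vectors. If $\nu\in\mathbb R^N$ has independent centered coordinates, then
\begin{equation}\label{avg}
E\|L\nu\|^2\le\frac1{N^2}\sum_j\mathrm{Var}(\nu^j)\Big(N\int_{P_j}\|L(\cdot,\beta)\|d\beta\Big)^2\le\frac{\max_j\mathrm{Var}(\nu^j)}N\|L\|_{HS}^2 .
\end{equation}

\subsection{The discrete half derivative}
\qquad Let $f_k=4^{-k}\binom{2k}k$, and let $F$ be the $n\times n$ lower triangular matrix with entries $f_{i-j}$. Since $\sum_kf_kz^k=(1-z)^{-1/2}$, the matrix $F^2$ maps a sequence to its partial sums. From $f_k^2\le1/(k+1)$ and $f_k^2\sim1/(\pi k)$ we get
\[
\|F\|_{op}\le\sum_{k<n}f_k\le2\sqrt n,\qquad h_n:=\sum_{k<n}f_k^2\le1+\log n,\qquad h_n\sim\frac{\log n}\pi .
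\]
Every row and column of $F$ has squared norm at most $h_n$.

Divide an interval of length $\tau$ into $n$ equal steps. For a path $y$ with increment vector $\Delta y$, put $\cD y=F\Delta y$. The $k$th entry of $\cD y$ is known after $k$ steps, and $(F\cD y)_k$ is the increment of $y$ over these steps. If $y$ is absolutely continuous and $W$ is a standard Brownian motion, then
\begin{equation}\label{half}
|\cD y|^2\le4\tau\int|\dot y|^2dt,\qquad E|\cD W|^2\le\tau h_n,\qquad\|\mathrm{Cov}(\cD W)\|_{op}\le4\tau .
\end{equation}
We also use Gaussian concentration. A Gaussian element $X$ of a Hilbert space satisfies, with probability at least $1-N^{-10}$,
\begin{equation}\label{conc}
|X|\le(E|X|^2)^{1/2}+\big(20\,\ell\,\|\mathrm{Cov}(X)\|_{op}\big)^{1/2}.
\end{equation}

\section{Problem Formulation}
\qquad The model is that of \cite{XGH}. Let $\tW^1,\dots,\tW^N$ be standard Brownian motions with correlation matrix $Q_N$. The states and the social cost per agent are
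\begin{align*}
dx_t&=(Ax_t+Bu_t+b\sM x_t)dt+\sigma d\tW_t,\\
\mathcal J_N(u)&=\frac12E\int_0^T\big[Q\|x_t-\Gamma\sM x_t\|^2+R\|u_t\|^2\big]dt+\frac12Q_TE\|x_T\|^2 .
\end{align*}
Here $B\ne0$, $\sigma,R>0$ and $Q,Q_T\ge0$. The initial states are deterministic with $|x_0^i|\le C_0$. The \emph{loss} $\mathcal L_N$ of a control is its cost minus the minimum of $\mathcal J_N$ over all square integrable adapted controls.

Put $\eta=B^2/R$. For $\lambda\in[-1,1]$ let $p_t(\lambda)$ solve
\[
\dot p+2(A+b\lambda)p-\eta p^2+Q(1-\Gamma\lambda)^2=0,\qquad p_T=Q_T .
\]
Set $a_t=A-\eta p_t(0)$ and $K^N_t=p_t(M^{[N]})-p_t(0)\Id$. Given a control $u$, define $v$ and $e$ by
\begin{equation}\label{ve}
u_t=-\frac BR\big(p_t(0)x_t+v_t\big),\qquad e_t=v_t-K^N_tx_t .
\end{equation}
The centralized optimum of \cite[Section 4]{XGH} corresponds to $e=0$.

\begin{lemma}\label{lem:ric}
Every square integrable adapted control satisfies
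\begin{equation}\label{loss}
\mathcal L_N=\frac\eta2E\int_0^T\|e_t\|^2dt,\qquad dx_t=\big[(A+b\sM-\eta p_t(\sM))x_t-\eta e_t\big]dt+\sigma d\tW_t .
\end{equation}
There is $\theta\in(0,1)$ such that the Chebyshev expansion $p_t=\sum_{l\ge0}\gamma_l(t)\mathsf T_l$ has $|\gamma_l(t)|\le C\theta^l$. For graphons $M,M'$ and $K_t=p_t(M)-p_t(0)\Id$,
\[
\|K_t\|_{HS}+\|\dot K_t\|_{HS}\le C,\qquad\|p_t(M)-p_t(M')\|_{op}\le C\|M-M'\|_{op}.
\]
\end{lemma}
\begin{proof}
For \eqref{loss}, apply It\^o's formula to $\langle p_t(\sM)x_t,x_t\rangle$ and complete the square. The Riccati solution exists on $[0,T]$ for all $\lambda\in[-1,1]$. By analytic dependence on parameters and compactness, $p_t$ and $\dot p_t$ are holomorphic and bounded on a complex neighborhood of $[-1,1]$, uniformly in $t$. This gives the decay of $\gamma_l$, and $|p_t(\lambda)-p_t(0)|+|\dot p_t(\lambda)-\dot p_t(0)|\le C|\lambda|$. The Hilbert--Schmidt bounds follow. The last bound follows from Cauchy's formula and the resolvent identity.
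\end{proof}

The \emph{data} $\mathsf d^j_t$ of agent $j$ at time $t$ are its row $(m_{jk})_k$ and its trajectory on $[0,t]$. A \emph{protocol} has finitely many rounds $r$, with deterministic nondecreasing times $t_r$ and speakers $j_r$. In round $r$ the speaker uses fresh private randomness to post a public message $S_r$, drawn from a kernel $\mu_r(\cdot\mid S_{<r},\mathsf d^{j_r}_{t_r})$ on a standard Borel space. The control $u^i_t$ is a measurable function of $t$, $\mathsf d^i_t$ and the messages posted up to time $t$. We require a strong solution of the closed loop with $E\int_0^T\|u_t\|^2dt<\infty$. The number of rounds is not restricted.

The following is zero-concentrated differential privacy \cite{BS}, in its local opt-out form and with adaptively chosen inputs (compare \cite{FZ,JRSS}).

\begin{definition}
A protocol is \emph{$\rho$-private} if there are kernels $\mu^0_r(\cdot\mid S_{<r})$, using no data, with the following property. Fix $j$, and let any adversary adaptively supply the data of agent $j$ and the messages of all other agents. Let $\mathbb P$ and $\mathbb P^0$ be the laws of these data and all messages when agent $j$ uses $\mu_r$ and $\mu_r^0$, respectively. Then $D_\alpha(\mathbb P\|\mathbb P^0)\le\alpha\rho$ and $D_\alpha(\mathbb P^0\|\mathbb P)\le\alpha\rho$ for all $\alpha>1$.
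\end{definition}

One possible adversary draws from the conditional laws of the actual closed loop. Letting $\alpha\downarrow1$ and using the chain rule gives
\begin{equation}\label{KL}
E\sum_{r:\,j_r=j}D\big(\mu_r(\cdot\mid S_{<r},\mathsf d^j_{t_r})\,\big\|\,\mu^0_r(\cdot\mid S_{<r})\big)\le\rho\qquad\text{for every }j .
\end{equation}
Our lower bound uses only \eqref{KL}.

To send numbers $g_1,g_2,\dots$ through a \emph{channel with cap $c$ and budget $\rho'$} means to post
\[
g_k\mathbf 1\{g_1^2+\dots+g_k^2\le c\}+\varsigma Z_k,\qquad\varsigma^2=c/(2\rho'),
\]
where the $Z_k$ are fresh standard normal variables. Each $g_k$ may depend on the sender's current data and on the board. The next lemma is the Gaussian case of the filter in \cite{FZ}.

\begin{lemma}\label{lem:priv}
If each agent posts only through channels whose budgets sum to at most $\rho$, then the protocol is $\rho$-private.
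\end{lemma}
\begin{proof}
After rescaling, the messages of agent $j$ are $S_r=g'_r+Z_r$ with $\sum_r(g_r')^2\le2\rho$ surely. Let $\mu_r^0$ be standard normal. The likelihood ratio is $\Lambda=\exp\sum_r(g'_rS_r-(g'_r)^2/2)$. For every real $\alpha$, the variable $\exp\sum_r(\alpha g'_rS_r-\alpha^2(g'_r)^2/2)$ has $\mathbb P^0$-mean one. Hence $E^0\Lambda^\alpha\le e^{\alpha(\alpha-1)\rho}$ for $\alpha>1$ and for $\alpha<0$. These are the two required bounds.
\end{proof}

\begin{remark}
For such channels, the same computation bounds the divergence between any two data sets by $4\alpha\rho$. The guarantee concerns what an agent posts. It does not cover the agent's physical effect on its neighbors. A link belongs to the data of both endpoints, and each endpoint protects it with its own budget.
\end{remark}

\begin{Pone}
Find a $\rho$-private protocol, designed without knowledge of $M_N$, $Q_N$ and $x_0$, whose loss tends to zero uniformly in all three.
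\end{Pone}
\begin{Ptwo}
Find the asymptotics of the \emph{price of privacy} $\Delta_N(\rho)$. This is the infimum of $\mathcal L_N$ over all $\rho$-private protocols, including those tailored to $M_N$, $Q_N$ and $x_0$.
\end{Ptwo}

\section{Private control on an arbitrary graph}
\begin{theorem}\label{thm:A}
For every $N\ge2$ and $\rho\in(0,1]$ there is a $\rho$-private protocol such that
\[
\mathcal L_N\le C\,\frac{\log^2N}{\rho N}
\]
for every symmetric $M_N$ with entries in $[-1,1]$, every correlation matrix $Q_N$, and all initial states bounded by $C_0$.
\end{theorem}

The agents evaluate $p_t(\sM)x_t$ by the Chebyshev recursion and post noisy half derivatives of the intermediate results. We will choose a large constant $C_1$, and then a small constant $c_*\le\log^22$. Put $n=\lfloor c_*\rho N/\ell^2\rfloor\le N$. If $n<2$, the silent protocol with $u=0$ has bounded loss and proves the theorem. Otherwise set
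\[
d=\Big\lceil\frac{\log n}{\log(1/\theta)}\Big\rceil,\qquad c_l=C_1\theta^{-l}\ell,\qquad\rho_l=\frac\rho{2(l+1)^2},\qquad\varsigma_l^2=\frac{c_l}{2\rho_l}.
\]
Each agent has channels $l=0,\dots,d-1$, with caps $c_l$ and budgets $\rho_l$.

At time $kT/n$, $0\le k<n$, agent $i$ sets $y^{0,i}_k=x^i_{kT/n}$. Then the following is done for $l=0,\dots,d-1$ in turn. Each agent $j$ sends $(F^{-1}y^{l,j})_k$ through its channel $l$. Everyone applies $F$ to the output of that channel and calls the result $\hat y^{l,j}$. Agent $i$ then uses its own row to compute the $i$th coordinate of
\[
y^1_k=\sM\hat y^0_k\quad(l=0),\qquad y^{l+1}_k=2\sM\hat y^l_k-y^{l-1}_k\quad(l\ge1).
\]
Until the next grid time the control is $u_t=-\frac BR\sum_{l\le d}\gamma_l(t)y^l_k$. This is causal because $F$ is lower triangular. It is $\rho$-private by Lemma \ref{lem:priv}.

\begin{proof}[Proof of Theorem \ref{thm:A}]
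\emph{Step 1: the system without caps.} Remove the indicators from all channels. The closed loop is then linear and Gaussian, and $\hat y^{l,j}=y^{l,j}+\varsigma_lFZ^{l,j}$. Let $\mathsf U_l$ be the Chebyshev polynomials of the second kind. Solving the recursion gives
\[
y^{l,i}=(\mathsf T_l(\sM)y^0)^i+F\zeta^{l,i},\qquad\zeta^l=\sum_{r<l}(2-\mathbf 1_{\{r=0\}})\,\varsigma_r\,\sM\,\mathsf U_{l-1-r}(\sM)Z^r .
\]
The rows of $\sM\mathsf U_{l-1-r}(\sM)$ have Euclidean norm at most $(l-r)/\sqrt N$. Hence the $n$ entries of $\zeta^{l,i}$ are independent and centered, with variance at most
\begin{equation}\label{wl}
\frac4N\sum_{r<l}(l-r)^2\varsigma_r^2\le\frac{Cl^2c_l}{\rho N}.
\end{equation}
In Steps 1 and 2, $C$ does not depend on $C_1$ or $c_*$. By \eqref{wl} and Minkowski's inequality, the noise $\nu^i_t=\sum_{l\le d}\gamma_l(t)(F\zeta^{l,i})_k$ in the control satisfies
\[
E|\nu^i_t|^2\le CC_1\ell^2/(\rho N)\le CC_1c_* .
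\]
We take $c_*$ so small that this is at most $1$. Since $|\mathsf T_l(\lambda)-\mathsf T_l(0)|\le l^2|\lambda|$, we also have
\begin{equation}\label{cheb}
|(\mathsf T_l(\sM)X)^i|\le|X^i|+l^2\|X\|
\end{equation}
for scalar or vector coordinates $X^j$. Gronwall's inequality now gives $E|x^i_t|^2+E|u^i_t|^2\le C$ for all $i$ and $t$. The error $e_t$ is the sum of $\nu_t$, the truncation error of the Chebyshev series, and $p_t(\sM)(x_{kT/n}-x_t)$. Therefore
\begin{equation}\label{eA}
E\|e_t\|^2\le C\Big(\frac{C_1\ell^2}{\rho N}+\theta^{2d}+\frac1n\Big)\le C\Big(C_1+\frac1{c_*}\Big)\frac{\ell^2}{\rho N}.
\end{equation}

\emph{Step 2: the caps are rarely exceeded.} We have $|F^{-1}y^{0,i}|\le C_0\sqrt{h_n}+|\cD x^i|$, with $\cD$ taken on $[0,T]$. The drift of $x^i$ is a Gaussian element of $L^2[0,T]$ with second moment at most $C$. By \eqref{half} and \eqref{conc}, $\max_i|F^{-1}y^{0,i}|\le C\sqrt\ell$ outside an event of probability $2N^{-9}$. For large $C_1$, \eqref{cheb} then gives
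\[
|F^{-1}(\mathsf T_l(\sM)y^0)^i|\le C(1+l^2)\sqrt\ell\le\tfrac12\sqrt{c_l}\qquad\text{for all }i,l .
\]
Next, $l\le C\log n$ and $1/(\rho N)\le c_*/(n\ell^2)$. By \eqref{conc} and \eqref{wl}, outside an event of probability $dN^{-9}$,
\[
|\zeta^{l,i}|^2\le Cc_*c_l\,\frac{(n+\ell)\log^2n}{n\ell^2}\le Cc_*c_l\le\tfrac14c_l\qquad\text{for all }i\text{ and }l<d,
\]
provided $c_*$ is small. So the event $\mathcal B$ that the uncapped system exceeds some cap has probability at most $CN^{-8}$.

\emph{Step 3: restoring the caps.} Drive both systems by the same noises. They coincide off $\mathcal B$. In the capped system, $\hat y^{l,j}_k$ has $L^4(\Omega)$ norm at most
\[
\sqrt{h_n}(\sqrt{c_l}+2\varsigma_l)\le C(l+1)\theta^{-l/2}\sqrt N .
\]
Moreover $\|y^l_k\|\le\|y^0_k\|+2\sum_{r<l}\|\hat y^r_k\|$. By Gronwall's inequality, $\|x_t\|$, $\|u_t\|$ and $\|e_t\|$ have $L^4(\Omega)$ norms at most $C\sqrt N$. By Cauchy--Schwarz, $\mathcal B$ contributes at most $CN^{-3}$ to the loss. Together with \eqref{loss} and \eqref{eA}, this proves the theorem.
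\end{proof}

\section{The exact price of privacy}
\qquad We now let the graphs and the correlations converge.

\begin{assumption}\label{as:1}
There is a graphon $M$ with $\|M^{[N]}-M\|_{op}=o(\log N/\sqrt N)$.
\end{assumption}
\begin{assumption}\label{as:2}
There is a Lipschitz, symmetric, nonnegative definite kernel $\cQ$ with $\cQ(\alpha,\alpha)\le1$ such that $(Q_N)_{ij}=\cQ(i/N,j/N)$ for $i\ne j$.
\end{assumption}

Assumption \ref{as:1} holds if $M$ is Lipschitz and $m_{ij}=M(i/N,j/N)$. It also holds almost surely if edges are drawn independently with these probabilities, since the error is then $O(N^{-1/2})$.

The \emph{idiosyncratic variance} is $s(\alpha)^2=1-\cQ(\alpha,\alpha)$. Write $\cQ(\alpha,\beta)=\langle q(\alpha),q(\beta)\rangle$ with $q$ taking values in a separable Hilbert space $\mathcal H$. Then $|q(\alpha)-q(\beta)|^2\le C|\alpha-\beta|$. Put $q_j=q(j/N)$ and $s_j=s(j/N)$, so that
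\begin{equation}\label{cov}
Q_N=[\langle q_i,q_j\rangle]+\mathrm{diag}(s_j^2).
\end{equation}
Let $K_t=p_t(M)-p_t(0)\Id$. For an integrable family $L=(L_t)$ of Hilbert--Schmidt kernels, define
\begin{equation}\label{kappa}
\tn L^2=\int_0^1s(\beta)^2\Big(\int_0^T\|L_t(\cdot,\beta)\|dt\Big)^2d\beta,\qquad\kappa=\inf\big\{\tn L^2:\ L_t\cQ=K_t\cQ\ \text{for a.e. }t\big\}.
\end{equation}

\begin{theorem}\label{thm:B}
Let Assumptions \ref{as:1} and \ref{as:2} hold, and suppose that $s_*=\min s>0$. Then for every fixed $\rho>0$,
\begin{equation}\label{main}
\lim_{N\to\infty}\frac{\rho N}{\log^2N}\,\Delta_N(\rho)=\frac{B^2\sigma^2}{4\pi^2R}\,\kappa .
\end{equation}
The limit is approached arbitrarily closely by protocols designed from $M$ and $\cQ$, without knowledge of $M_N$ or $x_0$. It is positive if and only if $K_t\cQ\ne0$ for some $t$.
\end{theorem}

We first discretize $\kappa$. Divide $[0,T]$ into $J$ blocks $I=[t_I,t_I+\tau)$, where $\tau=T/J$. Let $K_I$ be the average of $K_t$ over $I$. Let $\kappa_J$ be the infimum of $\tn L^2$ over families that equal some $L_I$ on each block, with $L_I\cQ=K_I\cQ$.

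\begin{lemma}\label{lem:dual}
We have $\kappa_J\le\kappa$ and $\kappa_J\to\kappa$. If $s_*>0$, then $\sqrt{\kappa_J}$ is the supremum of $\langle K,H\rangle:=\tau\sum_I\langle K_I,H_I\rangle_{HS}$ over all families
\begin{equation}\label{test}
H_I(\alpha,\beta)=\langle\chi_I(\alpha),q(\beta)\rangle\quad\text{with}\quad\int_0^1s(\beta)^{-2}\max_I\|H_I(\cdot,\beta)\|^2d\beta\le1,
\end{equation}
where each $\chi_I:[0,1]\to\mathcal H$ is continuous with finite dimensional range. In this case $\kappa_J>0$ if and only if some $K_I\cQ\ne0$.
\end{lemma}
\begin{proof}
Averaging over blocks does not increase $\tn L$, so $\kappa_J\le\kappa$. If $(L_I)$ is feasible for $\kappa_J$, then $L_I+K_t-K_I$ is feasible for $\kappa$. Since $\tn L\le\int\|L_t\|_{HS}dt$, Lemma \ref{lem:ric} gives $\sqrt\kappa\le\sqrt{\kappa_J}+C\tau$.

If $s_*>0$, then $\tn\cdot$ is equivalent to the Hilbert--Schmidt norm on $J$-tuples of kernels. The integral in \eqref{test} is the square of its dual norm. Now $\sqrt{\kappa_J}$ is the distance from $(K_I)$ to the closed subspace $\{(G_I):G_I\cQ=0\text{ for all }I\}$, which gives the last claim. The annihilator of this subspace is $(L^2[0,1]\otimes\overline{\mathrm{Ran}\,\cQ})^J$. The functions $\langle\chi,q(\cdot)\rangle$, $\chi\in\mathcal H$, form a dense subspace of $\overline{\mathrm{Ran}\,\cQ}$. The dual formula follows from the Hahn--Banach theorem.
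\end{proof}

\subsection{An asymptotically optimal protocol}
\begin{proposition}\label{prop:up}
Under Assumptions \ref{as:1} and \ref{as:2}, $\limsup_N\rho N\ell^{-2}\Delta_N(\rho)\le\eta\sigma^2\kappa/(4\pi^2)$ for every $\rho>0$. Here $s$ is allowed to vanish.
\end{proposition}
\begin{proof}
\emph{Step 1: parameters.} Fix $\epsilon\in(0,1/2)$. Choose a partition into $J_0$ blocks on which $\|K_t-K_I\|_{HS}\le\epsilon$. Choose $L$ feasible for $\kappa_{J_0}$ with $\tn L^2\le\kappa+\epsilon$, and put $G_t=L_I-K_I$ on each of these blocks. Then $G_t\cQ=0$ and $\|K_t+G_t-L_t\|_{HS}\le\epsilon$. Choose $\epsilon'\in(0,1)$ such that
\begin{equation}\label{slack}
\int_0^1(s(\beta)+2\epsilon')^2\Big(\int_0^T\|L_t(\cdot,\beta)\|dt\Big)^2d\beta\le\kappa+2\epsilon .
\end{equation}
Agent $j$ will spend its budget over time with density
\[
w_j(t)=(1-\epsilon)\frac{\lambda_j(t)}{\int_0^T\lambda_j}+\frac\epsilon T,\qquad\lambda_j(t)=N\int_{P_j}\|L_t(\cdot,\beta)\|d\beta .
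\]
The first ratio is read as $1/T$ if $\lambda_j\equiv0$. Thus $\int_0^Tw_j=1$ and $\epsilon/T\le w_j\le J_0/T$.

Split $[0,1]$ into a fixed number of equal cells. Let $\mathsf P$ be the matrix that averages over the agents whose labels $j/N$ lie in the same cell. By \eqref{cov}, if the cells are short and $N$ is large, the Brownian motion $(\tW-\mathsf P\tW)^j$ has variance at most $(s_j+\epsilon'/2)^2$ per unit time.

Let $J$ be a multiple of $J_0$, to be fixed in Step 4. From now on $I$ ranges over the $J$ finer blocks, on each of which $w_j$ has a constant value $w_{jI}$. Divide each block into $n=\lfloor N/\ell\rfloor$ steps, so that $h_n\sim\ell/\pi$.

\emph{Step 2: the protocol.} Agent $j$ knows the $j$th coordinate of
\[
Y_t=x_t-\int_0^t(Ax_r+Bu_r)dr=x_0+b\int_0^t\sM x_rdr+\sigma\tW_t .
\]
Let $g^j_I=\cD Y^j$ on block $I$. The agent has two channels and sends each number as soon as it is known.
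\begin{itemize}
\item The auxiliary channel has budget $\epsilon\rho$ and cap $C_2\ell$, with $C_2$ fixed in Step 4. It carries the numbers $Y^j_{t_I}$ and the entries of all $g^j_I$. Call its outputs $\tilde Y^j_I$ and $\tilde g^j_I$.
\item The main channel has budget $(1-\epsilon)\rho$ and cap $\sigma^2(s_j+\epsilon')^2h_n$. It carries the entries of all $\sqrt{w_{jI}}\,(g_I-\mathsf P\tilde g_I)^j$. Call its output $\check g^j_I$.
\end{itemize}
The subtraction removes almost all of the common noise before the budget is spent. After $k$ steps of block $I$, $0\le k<n$, and until the next step, the public estimate of $Y^j$ is
\[
\hat Y^j_t=\tilde Y^j_I+\Big(F\big[w_{jI}^{-1/2}\check g^j_I+(\mathsf P\tilde g_I)^j\big]\Big)_k ,
\]
where the second term is zero for $k=0$. Everyone solves the linear Volterra system
\[
\hat x_t=\hat Y_t+\int_0^t(a_r\hat x_r-\eta v_r)dr,\qquad v_t=\Upsilon_N\Big[K_t\hat x_t+G_t\Big(\hat Y_t-\hat Y_0-b\int_0^tM\hat x_rdr\Big)\Big],
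\]
and the control is given by \eqref{ve}. The protocol is $\rho$-private by Lemma \ref{lem:priv}.

\emph{Step 3: the loss without caps.} Without caps, $\varepsilon_t:=\hat Y_t-Y_t=\nu_t+Y_{\underline t}-Y_t$, where $\underline t$ is the last grid time. The process $\nu^j$ is the noise in $\tilde Y^j_I$ plus $w_{jI}^{-1/2}F$ applied to the noise of the main channel. These processes are centered and independent across $j$, and
\begin{equation}\label{var}
\mathrm{Var}(\nu^j_t)\le\frac{\sigma^2(s_j+\epsilon')^2h_n^2}{2(1-\epsilon)\rho\,w_j(t)}+O(\ell),\qquad\mathrm{Var}(\nu^j_0)=O(\ell).
\end{equation}
Time integrals of $\nu^j$ are smaller. If $|\varphi|\le1$, the vector of integrals of $\varphi$ over the steps of a block has norm at most $\tau/\sqrt n$. Since $\|F\|_{op}\le2\sqrt n$, we get, uniformly in such deterministic $\varphi$,
\begin{equation}\label{intvar}
\mathrm{Var}\Big(\int_0^T\varphi_t\nu^j_tdt\Big)=O(\ell).
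\end{equation}
As $x_t=Y_t+\int_0^t(a_rx_r-\eta v_r)dr$, we have $\hat x_t-x_t=\varepsilon_t+\int_0^ta_r\exp(\int_r^ta)\varepsilon_rdr$. Substitution gives
\begin{align*}
e_t=\Upsilon_N\Big[&(K_t+G_t)\varepsilon_t+K_t\int_0^ta_r(\hat x_r-x_r)dr+(K_t-K^N_t)x_t\\
&+G_t\Big(\sigma\tW_t-\nu_0+b\int_0^t\big[(M^{[N]}-M)x_r-M(\hat x_r-x_r)\big]dr\Big)\Big].
\end{align*}
Let $X_N=\sup_t(E\|x_t\|^2)^{1/2}<\infty$. We estimate the terms in root mean square.
\begin{itemize}
\item The terms containing $\nu_0$ or a time integral of $\nu$ are $O(\sqrt{\ell/N})$, by \eqref{avg}, \eqref{var} and \eqref{intvar}.
\item The terms containing $Y_{\underline t}-Y_t$ are $O(n^{-1/2})(1+X_N)$.
\item The terms containing $K_t-K^N_t$ or $M^{[N]}-M$ are $o(\ell/\sqrt N)X_N$, by Assumption \ref{as:1} and Lemma \ref{lem:ric}.
\item $G_t$ annihilates every function $\langle\chi,q(\cdot)\rangle$, and $\sum_j\int_{P_j}|q_j-q|^2\le C/N$. By \eqref{cov} and \eqref{avg}, the term $G_t\tW_t$ is $O(N^{-1/2})$.
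\end{itemize}
So $e_t-\Upsilon_N(K_t+G_t)\nu_t$ is $o(\ell/\sqrt N)(1+X_N)$, uniformly in $t$. In particular $e_t$ is $o(1)(1+X_N)$. By \eqref{loss}, $X_N\le C$ for large $N$, with $C$ independent of the design parameters.

For the leading term, note that $\int\lambda_j^2/w_j\le(\int\lambda_j)^2/(1-\epsilon)$. By \eqref{avg}, \eqref{var}, Jensen's inequality and \eqref{slack}, for large $N$,
\begin{align*}
\int_0^TE\|L_t\nu_t\|^2dt&\le\frac{\sigma^2h_n^2(\kappa+2\epsilon)}{2(1-\epsilon)^2\rho N}+O(\ell/N),\\
\int_0^TE\|(K_t+G_t-L_t)\nu_t\|^2dt&\le\frac{C\epsilon h_n^2}{\rho N}+O(\ell/N).
\end{align*}
Hence
\begin{equation}\label{up}
\limsup_N\frac{\rho N}{\ell^2}E\int_0^T\|e_t\|^2dt\le\frac{\sigma^2}{2\pi^2}\Big(\frac{\sqrt{\kappa+2\epsilon}}{1-\epsilon}+C\sqrt\epsilon\Big)^2 .
\end{equation}

\emph{Step 4: the caps.} The uncapped system is Gaussian. By \eqref{half} and \eqref{conc}, the following bounds hold for all $j$ outside an event of probability $O(N^{-9})$. First, $\int\|x_t\|^2dt\le C\ell$. The drift of $Y^j$ is at most $|b|\|x_t\|$ in absolute value. So the auxiliary input has squared norm at most $C_2\ell$, if $C_2$ is large enough in terms of $J$.

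The main input, taken over all blocks, is a sum of three vectors. Its Brownian part has second moment at most $\sigma^2(s_j+\epsilon'/2)^2h_n$, because $\tau\sum_Iw_{jI}=1$. The covariance of this part has norm at most $CJ_0/J$. The drift part has norm at most $C\sqrt{\ell J_0/J}$. The averaged auxiliary noise has $nJ$ independent entries of variance $O(\ell/N)$, and so has norm $O(1)$. The norm of the main input is thus at most
\[
\sigma(s_j+\epsilon'/2)\sqrt{h_n}+C\sqrt{\ell J_0/J}+O(1).
\]
This is less than $\sigma(s_j+\epsilon')\sqrt{h_n}$ if $J$ is large and then $N$ is large.

In the capped system every message has $L^4(\Omega)$ norm $O(\sqrt\ell)$. Hence $\hat Y$, and then $\hat x$, $v$, $x$ and $e$, have $L^4(\Omega)$ norms $O(\sqrt{n\ell})=O(\sqrt N)$. As in Step 3 of the proof of Theorem \ref{thm:A}, the caps add $O(N^{-3})$ to the loss. Now use \eqref{loss} and let $\epsilon\to0$ in \eqref{up}.
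\end{proof}

\subsection{The lower bound}
\qquad Assume $s_*>0$. Fix $J$, a number $\delta\in(0,s_*)$, a family $H$ as in \eqref{test}, and an arbitrary $\rho$-private protocol. Put $\bar s_j=(s_j^2-\delta^2)^{1/2}$. By \eqref{cov} we may realize the noise as
\[
\tW=W^c+(\bar s_j\xi^j)_j+\delta\sM\zeta+\delta(\Id-\sM^2)^{1/2}\zeta',\qquad W^{c,j}=\langle q_j,\Theta\rangle .
\]
Here $\xi,\zeta,\zeta'$ are standard Brownian motions in $\mathbb R^N$. The process $\Theta$ is a standard Brownian motion in a finite dimensional subspace of $\mathcal H$ containing all $q_j$ and the ranges of all $\chi_I$. These four processes and the agents' private randomness are independent.

Define
\[
U_t=b\int_0^tx_rdr+\sigma\delta\zeta_t,\qquad V=\sM U+\sigma W^c+\sigma\delta(\Id-\sM^2)^{1/2}\zeta' .
\]
The state equation becomes
\begin{equation}\label{dec}
dx^j_t=(a_tx^j_t-\eta v^j_t)dt+dV^j_t+\sigma\bar s_jd\xi^j_t .
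\end{equation}
Thus the network acts as if each agent $j$ also posted the noisy report $U^j$. Let $\cV$ be the $\sigma$-field generated by $\Theta,\zeta',U$ and all messages.

Put $\Psi(t,r)=K^N_t\exp\int_r^t(A+b\sM-\eta p_{r'}(\sM))dr'$. Its Hilbert--Schmidt norm, and the operator norms of its derivatives up to order two, are at most $C$. Define
\[
z_t=\Psi(t,0)x_0+\sigma\int_0^t\Psi(t,r)dW^c_r .
\]
By \eqref{loss},
\begin{equation}\label{vz}
v_t-z_t=e_t-\eta\int_0^t\Psi(t,r)e_rdr+\sigma\int_0^t\Psi(t,r)d(\tW-W^c)_r .
\end{equation}
The coordinates of $\tW-W^c$ are independent. By \eqref{avg}, the last term has mean square at most $C/N$.

For $k\ge1$ let $\omega_k=\pi k/\tau$, and consider the two orthonormal systems
\[
\phi_{Ik}(t)=\sqrt{2/\tau}\cos(\omega_k(t-t_I))\mathbf 1_I(t),\qquad\psi_{Ik}(t)=\sqrt{2/\tau}\sin(\omega_k(t-t_I))\mathbf 1_I(t).
\]
Write $\xi^j_{Ik}=\int\phi_{Ik}d\xi^j$, $\Theta_{Ik}=\int\phi_{Ik}d\Theta$ and $\hat\xi^j_{Ik}=E[\xi^j_{Ik}\mid\cV]$. For a process $y$, write $y[Ik]=\int\psi_{Ik}(t)y_tdt$.

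\begin{lemma}\label{lem:key}
Given $\cV$, the pairs $(x^j,\xi^j)$, $1\le j\le N$, are independent. Moreover
\begin{equation}\label{info}
\sum_{I,k}E|\hat\xi^j_{Ik}|^2\le2\rho+\frac C{\delta^2}\Big(\tau+E\int_0^T|v^j_t-z^j_t|^2dt\Big).
\end{equation}
\end{lemma}
\begin{proof}
We use two standard facts about a Brownian motion plus an adapted drift $g$ with $E\int|g|^2dt<\infty$. First, its law has relative entropy at most $\frac12E\int|g|^2dt$ with respect to Wiener measure \cite[Proposition 1]{Le}. Second, if $g$ is a nonanticipative functional of the process itself, the density is the Girsanov exponential, read as zero where $\int|g|^2dt=\infty$ \cite[Chapter 7]{LS}. We apply both conditionally, between successive rounds.

Let $X^j=(x^j-x^j_0-V^j)/(\sigma\bar s_j)$. By \eqref{dec}, $X^j$ is $\xi^j$ plus a drift. Also $U^j/(\sigma\delta)$ is $\zeta^j$ plus a drift. Both drifts, and the data of agent $j$, are nonanticipative functionals of $X^j$ and $(\Theta,\zeta',U,S)$.

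Let $\mathbb P_0$ be the law under which $\Theta,\zeta',U/(\sigma\delta),X^1,\dots,X^N$ are independent standard Brownian motions, and $S$ is generated independently by the kernels $\mu^0_r$. By the second fact and \eqref{KL}, the true law of this collection has $\mathbb P_0$-density
\[
\prod_j\Lambda_j,\qquad\Lambda_j=\Lambda^X_j\Lambda^U_j\Lambda^S_j .
\]
Here $\Lambda_j^X$ and $\Lambda_j^U$ are the two Girsanov exponentials. The factor $\Lambda^S_j$ is the product over $\{r:j_r=j\}$ of the densities of the absolutely continuous parts of $\mu_r$ with respect to $\mu^0_r$. Each $\Lambda_j$ is measurable with respect to $X^j$ and $\cV$. Under $\mathbb P_0$ the $X^j$ are independent of each other and of $\cV$. By Bayes' formula they are conditionally independent given $\cV$ under the true law. The pair $(x^j,\xi^j)$ is determined by $X^j$ and $\cV$, so the first claim follows.

For \eqref{info}, fix $j$. Let $\mathbb P'$ be the true law of the same collection with $X^j$ replaced by $\xi^j$. The first fact, the chain rule and convexity of relative entropy give
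\begin{equation}\label{ent1}
D(\mathbb P'\|\mathbb P_0)\le E\log\Big(\Lambda^U_j\Lambda^S_j\prod_{l\ne j}\Lambda_l\Big).
\end{equation}
Indeed, the right side is half the sum of the expected drift energies plus the expected divergences of the messages. All these terms are finite.

Define $y$ by
\[
y_t=x^j_0+\int_0^t(a_ry_r-\eta z^j_r)dr+V^j_t+\sigma\bar s_j\xi^j_{t_I},\qquad t\in I .
\]
It is adapted, and it uses $\xi^j$ only at the block endpoints. By \eqref{dec} and Gronwall's inequality,
\begin{equation}\label{xy}
E\int_0^T|x^j_t-y_t|^2dt\le C\Big(\tau+E\int_0^T|v^j_t-z^j_t|^2dt\Big).
\end{equation}
Let $\tilde\Lambda$ be the exponential $\Lambda^U_j$ with $y$ in place of $x^j$. Let $\mathcal Z$ be generated by $\cV$, the $X^l$ with $l\ne j$, and the values of $\xi^j$ at the block endpoints. The variable $\tilde\Lambda\prod_{l\ne j}\Lambda_l$ is $\mathcal Z$-measurable. It is the terminal value of a nonnegative $\mathbb P_0$-supermartingale started at one, so its $\mathbb P_0$-mean is at most one. The variational formula for entropy gives
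\begin{equation}\label{ent2}
D\big(\mathbb P'|_{\mathcal Z}\,\big\|\,\mathbb P_0|_{\mathcal Z}\big)\ge E\log\Big(\tilde\Lambda\prod_{l\ne j}\Lambda_l\Big).
\end{equation}
Under $\mathbb P_0$ the coefficients $\xi^j_{Ik}$ are independent standard normal variables, independent of $\mathcal Z$. The entropy of a law relative to the standard Gaussian is at least half the squared norm of its mean. Subtracting \eqref{ent2} from \eqref{ent1} and using the chain rule, we obtain
\[
\frac12\sum_{I,k}E\big|E[\xi^j_{Ik}\mid\mathcal Z]\big|^2\le E\log\Lambda^S_j+E\log\frac{\Lambda^U_j}{\tilde\Lambda}\le\rho+\frac{b^2}{2\sigma^2\delta^2}E\int_0^T|x^j_t-y_t|^2dt .
\]
Since $\cV\subset\mathcal Z$, Jensen's inequality and \eqref{xy} give \eqref{info}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:B}]
Proposition \ref{prop:up} gives the upper bound, and Lemma \ref{lem:dual} gives the positivity criterion. For the lower bound, take any sequence of $\rho$-private protocols and put $\mathcal E_N^2=E\int_0^T\|e_t\|^2dt$. It suffices to consider a subsequence along which $\mathcal E_N=O(\ell/\sqrt N)$. Then $E\int\|v_t-z_t\|^2dt\to0$ by \eqref{vz}. Below, $k$ ranges over the integers in $[\ell,N/\ell]$, so that $\sum_k1/k\sim\ell$.

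\emph{Step 1: a correlation identity.} Write $\chi^i_I=\chi_I(i/N)$ and $H^{ij}_I=\langle\chi^i_I,q_j\rangle$, and set
\[
\Xi^i_{Ik}=\langle\chi^i_I,\Theta_{Ik}\rangle-\sum_j\frac{H^{ij}_I}{\bar s_j}\xi^j_{Ik}.
\]
This variable is jointly Gaussian with $\tW$ and uncorrelated with every $\tW^l_t$. It is therefore independent of $v$. Since $z$ depends only on $\Theta$,
\[
E\big[z^i[Ik]\langle\chi^i_I,\Theta_{Ik}\rangle\big]=E\big[(z-v)^i[Ik]\,\Xi^i_{Ik}\big].
\]
Both $z^i-v^i$ and $\xi^i$ are determined by $x^i$ and $\cV$. By Lemma \ref{lem:key} we may replace $\Xi^i_{Ik}$ on the right by its conditional expectation given $x^i$ and $\cV$, which is
\[
\bar\Xi^i_{Ik}=\langle\chi^i_I,\Theta_{Ik}\rangle-\frac{H^{ii}_I}{\bar s_i}\xi^i_{Ik}-\sum_{j\ne i}\frac{H^{ij}_I}{\bar s_j}\hat\xi^j_{Ik}.
\]
The Cauchy--Schwarz inequality gives
\begin{equation}\label{CS}
\frac1N\sum_{i,I,k}E\big[z^i[Ik]\langle\chi^i_I,\Theta_{Ik}\rangle\big]\le\Big(\sum_{I,k}E\|(z-v)[Ik]\|^2\Big)^{1/2}\Big(\frac1N\sum_{i,I,k}E|\bar\Xi^i_{Ik}|^2\Big)^{1/2}.
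\end{equation}

\emph{Step 2: the left side.} Let $K^N_I$ be the average of $K^N_t$ over $I$. On $I$ we have $\phi_{Ik}=\dot\psi_{Ik}/\omega_k$. Two integrations by parts in $r$, and then one in $t$, give in operator norm
\[
\int_I\psi_{Ik}(t)\int_{t_I}^t\Psi(t,r)\phi_{Ik}(r)\,dr\,dt=\frac1{\omega_k}\int_I\psi_{Ik}(t)^2K^N_tdt+O(k^{-2})=\frac{K^N_I}{\omega_k}+O(k^{-2}).
\]
Let $H_I^{[N]}$ be the step kernel with values $H^{ij}_I$. By It\^o's isometry, the left side of \eqref{CS} is
\[
\sigma\sum_{I,k}\omega_k^{-1}\langle K^N_I,H^{[N]}_I\rangle_{HS}+O(1).
\]
The kernels $H_I^{[N]}$ converge uniformly to $H_I$. The operators $K^N_I$ are bounded in Hilbert--Schmidt norm and converge to $K_I$ in operator norm. Hence they converge weakly in the Hilbert--Schmidt space. So the left side equals
\begin{equation}\label{s2}
\frac{\sigma\ell}\pi\big(\langle K,H\rangle+o(1)\big).
\end{equation}

\emph{Step 3: the first factor.} The path $g_t=\int_0^t\Psi(t,r)e_rdr$ satisfies $\sup_t\|g_t\|^2+\int\|\dot g_t\|^2dt\le C\int\|e_t\|^2dt$. Integration by parts gives $E\|g[Ik]\|^2=O(k^{-2})\mathcal E_N^2$, and the sum over $k\ge\ell$ is $o(\mathcal E_N^2)$. Apply Bessel's inequality to the other two terms of \eqref{vz}. The first factor in \eqref{CS} is then at most
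\begin{equation}\label{s3}
(1+o(1))\mathcal E_N+O(N^{-1/2}).
\end{equation}

\emph{Step 4: the second factor.} There are $O(N/\ell)$ pairs $(I,k)$. So the first two terms of $\bar\Xi$ contribute $o(\sqrt N)$ to this factor. By conditional independence, $E[\hat\xi^j_{Ik}\hat\xi^l_{Ik}]=E[\xi^j_{Ik}\xi^l_{Ik}]=0$ for $j\ne l$. The squared contribution of the third term is therefore at most
\[
\sum_j\frac1{\bar s_j^2}\Big(\max_I\frac1N\sum_i|H^{ij}_I|^2\Big)\sum_{I,k}E|\hat\xi^j_{Ik}|^2 .
\]
Insert \eqref{info}. The terms involving $v^j-z^j$ sum to $o(N)$, because $H$ is bounded. Also $\bar s_j^2\ge(1-\delta^2/s_*^2)s_j^2$. By \eqref{test} and convergence of Riemann sums, the second factor is at most
\begin{equation}\label{s4}
\sqrt N\Big(\frac{2\rho+C\tau/\delta^2}{1-\delta^2/s_*^2}+o(1)\Big)^{1/2}.
\end{equation}

Combine \eqref{CS}--\eqref{s4}, and take the supremum over $H$ using Lemma \ref{lem:dual}. This yields
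\[
\liminf_N\frac{N\mathcal E_N^2}{\ell^2}\ge\frac{\sigma^2\kappa_J}{\pi^2}\cdot\frac{1-\delta^2/s_*^2}{2\rho+C\tau/\delta^2}.
\]
Let $J\to\infty$ and then $\delta\to0$. Since $\mathcal L_N=\eta\mathcal E_N^2/2$, we obtain \eqref{main}.
\end{proof}

\begin{remark}
If $s\equiv0$, then $\kappa=0$, and Proposition \ref{prop:up} shows that \eqref{main} remains true. This covers the example $\cQ(\alpha,\beta)=\cos\pi(\alpha-\beta)$ of \cite{XGH}.
\end{remark}

\section{Full rank and rank one correlation cases}
\qquad Keep the hypotheses of Theorem \ref{thm:B}. The infimum in \eqref{kappa} can be computed in two opposite cases.

If the operator $\cQ$ is injective, the constraint forces $L=K$. Let $\lambda_l^M$ and $f^M_l$ be the nonzero eigenvalues and the orthonormal eigenfunctions of $M$. Then
\[
\kappa=\int_0^1s(\beta)^2\Big(\int_0^T\Big[\sum_l\big(p_t(\lambda^M_l)-p_t(0)\big)^2f^M_l(\beta)^2\Big]^{1/2}dt\Big)^2d\beta .
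\]

Suppose instead that there is one common noise, so that $q$ is a nonzero scalar function. The constraint reads $L_tq=K_tq$. The triangle and Cauchy--Schwarz inequalities give $\int_0^T\|K_tq\|dt\le\|q/s\|\,\tn L$. Equality holds for $L_t(\alpha,\beta)=(K_tq)(\alpha)\,q(\beta)s(\beta)^{-2}\|q/s\|^{-2}$. Hence
\[
\kappa=\Big(\int_0^T\|K_tq\|dt\Big)^2\Big/\int_0^1\frac{q(\beta)^2}{1-q(\beta)^2}d\beta .
\]

\begin{example}
In the classical mean field model, $m_{ij}=1$ and any two noises have correlation $r\in(0,1)$. Then
\[
\lim_{N\to\infty}\frac{\rho N}{\log^2N}\,\Delta_N(\rho)=\frac{B^2\sigma^2(1-r)}{4\pi^2R}\Big(\int_0^T|p_t(1)-p_t(0)|dt\Big)^2 .
\]
Comparing $\dot p_T(1)$ with $\dot p_T(0)$ shows that the limit is positive whenever $2bQ_T+Q\Gamma(\Gamma-2)\ne0$. So the order in $N$ of Theorem \ref{thm:A} cannot be improved, even for a known complete graph. For these parameters, an arbitrarily weak common noise forces a loss of order $\log^2N/N$, and stronger correlation lowers the constant.
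\end{example}

\section{Conclusions and future work}
\qquad In the scalar LQ graphon field model, locally private messages suffice for asymptotic social optimality on every graph and for every noise correlation, with loss $O(\log^2N/(\rho N))$ for $\rho\le1$. Under Assumptions \ref{as:1} and \ref{as:2}, with positive idiosyncratic variance and fixed $\rho$, we found the exact coefficient of this rate. We have not determined the order of the loss when $\kappa=0$, or the best constant when the limiting graphon is unknown. Pure differential privacy would need a different protocol. A trusted aggregator, or privacy noise correlated across agents as in \cite{PACZ}, lies outside our model and may permit a smaller loss.

\begin{thebibliography}{99}\small
\bibitem{BCO} L. P. Barnes, W.-N. Chen, A. \"Ozg\"ur, Fisher information under local differential privacy, IEEE J. Sel. Areas Inf. Theory 1 (2020).
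\bibitem{BDKU} S. Biswas, Y. Dong, G. Kamath, J. Ullman, CoinPress: practical private mean and covariance estimation, NeurIPS, 2020.
\bibitem{BS} M. Bun, T. Steinke, Concentrated differential privacy: simplifications, extensions, and lower bounds, TCC, 2016.
\bibitem{CWZ} T. T. Cai, Y. Wang, L. Zhang, The cost of privacy: optimal rates of convergence for parameter estimation with differential privacy, Ann. Statist. 49 (2021).
\bibitem{CH} C.-Y. Chiu, M. Hale, The cost of differential privacy in linear-quadratic dynamic games, arXiv:2610.07238.
\bibitem{DL} K. H. Degue, J. Le Ny, A two-stage architecture for differentially private Kalman filtering and LQG control, arXiv:1707.08919.
\bibitem{DR} J. Duchi, R. Rogers, Lower bounds for locally private estimation via communication complexity, COLT, 2019.
\bibitem{DC} A. Dunyak, P. E. Caines, Quadratic optimal control of graphon Q-noise linear systems, arXiv preprint, 2024.
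\bibitem{FZ} V. Feldman, T. Zrnic, Individual privacy accounting via a R\'enyi filter, NeurIPS, 2021.
\bibitem{FHU} H. Fichtenberger, M. Henzinger, J. Upadhyay, Constant matters: fine-grained error bound on differentially private continual observation, ICML, 2023.
\bibitem{GC} S. Gao, P. E. Caines, Graphon control of large-scale networks of linear systems, IEEE Trans. Automat. Control 65 (2020), 4090--4105.
\bibitem{GRST} A. J. George, L. Ramesh, A. V. Singh, H. Tyagi, Continual mean estimation under user-level privacy, arXiv:2212.09980.
\bibitem{GL} R. D. Gill, B. Y. Levit, Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound, Bernoulli 1 (1995).
\bibitem{HL} C. Harrison, E. Leeman, Tight lower bounds for differentially private continual counting, arXiv:2609.17650.
\bibitem{HUU} M. Henzinger, J. Upadhyay, S. Upadhyay, Almost tight error bounds on differentially private continual counting, arXiv:2211.05006.
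\bibitem{HCM} M. Huang, P. E. Caines, R. P. Malham\'e, Social optima in mean field LQG control: centralized and decentralized strategies, IEEE Trans. Automat. Control 57 (2012).
\bibitem{JRSS} P. Jain, S. Raskhodnikova, S. Sivakumar, A. Smith, The price of differential privacy under continual observation, ICML, 2023.
\bibitem{Le} J. Lehec, Representation formula for the entropy and functional inequalities, Ann. Inst. H. Poincar\'e Probab. Statist. 49 (2013).
\bibitem{LP} J. Le Ny, G. J. Pappas, Differentially private filtering, IEEE Trans. Automat. Control 59 (2014).
\bibitem{LS} R. S. Liptser, A. N. Shiryaev, Statistics of Random Processes I, 2nd ed., Springer, 2001.
\bibitem{PACZ} M. Pathegama, S. Avasarala, V. R. Cadambe, J. Ziani, Local differential privacy with correlated noise achieves central-DP optimal cost, arXiv:2605.30476.
\bibitem{SVF} D. I. Shuman, P. Vandergheynst, P. Frossard, Chebyshev polynomial approximation for distributed signal processing, DCOSS, 2011.
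\bibitem{WHMD} Y. Wang, Z. Huang, S. Mitra, G. E. Dullerud, Differential privacy in linear distributed control systems: entropy minimizing mechanisms and performance tradeoffs, IEEE Trans. Control Netw. Syst. 4 (2017).
\bibitem{W} H. S. Witsenhausen, A counterexample in stochastic optimum control, SIAM J. Control 6 (1968).
\bibitem{XGH} D.-x. Xu, Z. Gou, N.-j. Huang, Social optima in linear quadratic graphon field control: analysis via infinite dimensional approach, arXiv preprint, December 2024.
\bibitem{YJLH} K. Yazdani, A. Jones, K. Leahy, M. Hale, Differentially private LQ control, arXiv:1807.05082.
\end{thebibliography}
\end{document}
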